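# Match, Count, Accept: Dyck Recognition in DeltaStack via Nonnegative Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

DeltaStack couples a delta-rule memory with a differentiable stack. Nguyen et al. (2026) showed that one layer of dimension $\lceil\log_2 k\rceil+2$ recognizes $\mathrm{Dyck}_{k,D}$, the well-nested words with $k$ bracket types and depth at most $D$. However, their proof accumulates signed errors and needs a separate lemma to rule out cancellation. We give a simpler proof in which nothing can cancel. When a code bit $x=\pm1$ serves as both key and value, the delta rule compares it with the stack read $r$ through the nonnegative number $1-xr$. The proof uses no auxiliary lemma, geometric-series estimate or guard token. It holds for every stack capacity $S\ge D$ and every input, including words that overflow the stack. We also give a short proof for the single-head configuration of the original construction.

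## 1. Introduction

Bounded-depth Dyck languages are a standard test of whether a sequence model can represent hierarchy (Hewitt et al., 2020; Yao et al., 2021). The main theorem on DeltaStack (Nguyen et al., 2026, Theorem 4.4, restated there as Theorem A.2) says that one layer passes this test. With dimension $d=\lceil\log_2k\rceil+2$ and stack capacity $S\ge D$, its final readout can be made to vanish exactly on $\mathrm{Dyck}_{k,D}$.

**The Cancellation Problem.** At each closing bracket, the original construction adds the difference of two codes to the memory. These differences have both signs, so two mismatches might offset each other. The Dominant Error Lemma of Nguyen et al. excludes this by making the memory decay so fast that the last error outweighs all earlier ones.

**The Boundary Problem.** A recognizer must also reject words that leave the depth range $[0,D]$. The original argument assumes that an empty stack returns a guard vector, which must be stored somewhere. It does not discuss inputs deeper than $D$.

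**Our Approach.** The delta rule multiplies each residual by the key, and we use this factor to fix the sign of the error. Every code bit gets its own scalar head, with key equal to value. One further head counts brackets. Underflow, and overflow in a word with equal bracket counts, both force some closing bracket to read an empty column, which is an ordinary mismatch.

The paper contains three results:

- **Simpler Proof:** We prove the theorem with its stated dimension, capacity and acceptance rule, using two scalar recurrences and one stack invariant.
- **Single Head:** With one head, unit keys and a guard, the readout can be made a difference of two numerals. Uniqueness of digits then gives the result.
- **Capacity:** The original single-head scheme cannot work with only $D$ columns when $k\ge2$. Our main construction does.

## 2. Related work

**Dyck Languages in Sequence Models.** Hewitt et al. (2020) use $O(\log k)$-bit bracket codes in recurrent networks. Yao et al. (2021) treat Transformers, and Sarrof et al. (2024) give a two-layer state space model with one register per depth. The closest work is Nguyen et al. (2026), whose proof is the only earlier one we know for DeltaStack. We keep its outline: matching brackets share a binary code, opening brackets push with step size zero, and closing brackets pop and compare.

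**Counting and Error Accumulation.** Testing a final count together with a sum of nonnegative violations is familiar from Transformer constructions for Dyck-1 (Bhattamishra et al., 2020; Yang et al., 2025; see also Wang et al., 2026). Counting with reciprocal multipliers is folklore for weighted automata, and storing strings as numerals is classical (Siegelmann & Sontag, 1995). Our contribution is to obtain nonnegative violations from the key–residual product of the delta rule, and to let the pop operation enforce the depth bound.

## 3. Background

### 3.1. Bounded Dyck Languages

Let $w=w_1\cdots w_T$ be a word over $\{(_i,\ )_i : 1\le i\le k\}$. Its *height* $n_t$ is the number of opening brackets minus the number of closing brackets in $w_1\cdots w_t$. The word belongs to $\mathrm{Dyck}_{k,D}$ if $n_T=0$, all heights lie in $[0,D]$, and each closing bracket has the type of the most recent unclosed opening bracket.

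### 3.2. DeltaStack

A DeltaStack layer (Nguyen et al., 2026) extends DeltaNet (Yang et al., 2024). It has $H$ heads of total width $d$, whose outputs are concatenated. From the token embedding $\mathbf x_t\in\mathbb R^d$, each head computes:

- a query $\mathbf q_t$, key $\mathbf k_t$ and value $\mathbf v_t$, by projections;
- a softmax distribution $\alpha_t$ over PUSH, POP and NO-OP;
- a step size $\beta_t\in[0,2]$, which we take to be twice a sigmoid (Grazzi et al., 2025).

The head has a stack $\mathbf J_t$ with columns $0,\dots,S-1$ and a memory $\mathbf M_t$, both initially zero. They evolve by

$$p_t=p_{t-1}+\alpha_t^{\rm push}-\alpha_t^{\rm pop},\qquad \mathbf p_t=\operatorname{softmax}\big((-\gamma|i-p_t|)_{0\le i<S}\big),$$

$$\mathbf J_t=\mathbf J_{t-1}(\mathbf I-\alpha_t^{\rm pop}\mathbf p_{t-1}\mathbf p_{t-1}^\top)(\mathbf I-\alpha_t^{\rm push}\mathbf p_t\mathbf p_t^\top)+\alpha_t^{\rm push}\mathbf v_t\mathbf p_t^\top,\tag{1}$$

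$$\mathbf M_t=\mathbf M_{t-1}(\mathbf I-\beta_t\mathbf k_t\mathbf k_t^\top)+\beta_t(\mathbf v_t-\mathbf r_t)\mathbf k_t^\top,\qquad \mathbf o_t=\mathbf M_t\mathbf q_t.\tag{2}$$

Here $\mathbf r_t=\mathbf J_{t-1}\mathbf p_{t-1}$ is the value that token $t$ *reads*, and $\mathbf o_0=\mathbf 0$.

Like the original proof, we use exact arithmetic, allow constant terms in projections, and take gates and pointer saturated. Thus actions are deterministic, $\beta_t=0$ is permitted, and $\gamma=\infty$. An integer pointer then addresses the nearest column, and Eq. 1 has a simple meaning:

> PUSH increments the pointer, then overwrites the addressed column with $\mathbf v_t$. POP zeroes the addressed column, then decrements the pointer.

The definition of DeltaStack leaves the initial pointer $p_0$ open, so we choose it along with the other parameters.

## 4. Methodology

### 4.1. Scalar heads with key equal to value

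Consider a head of width one with query $1$, whose key and value both equal $x_t$. Its memory and its output are the same number $h_t$, and Eq. 2 becomes

$$h_t=(1-\beta_tx_t^2)\,h_{t-1}+\beta_t\,(x_t^2-x_tr_t).\tag{3}$$

This recurrence does both of the jobs we need. If $x_t=\pm1$ and $r_t\in\{-1,0,1\}$, its last term is a nonnegative mismatch penalty. If the stack is idle, it multiplies $1-h_{t-1}$ by $1-\beta_tx_t^2$, which lets the head count.

### 4.2. Theory

**Theorem 4.1.** *Let $k,D\ge1$ and $S\ge D$. There is a single-layer DeltaStack of dimension $d=\lceil\log_2k\rceil+2$ and stack capacity $S$ such that, for every word $w$,*

$$\|\mathbf o_T\|=0\iff w\in\mathrm{Dyck}_{k,D}.$$

*The same holds if an EOS token is appended to the input.*

*Remark* 4.2. The proof is in Appendix A.1. Besides removing the Dominant Error Lemma, nonnegativity has two consequences.

- **No Decay Condition:** Any step size $\beta\in(0,1)$ works at closing brackets in the heads that compare codes. The original proof requires $\beta>1/2$, so an error followed by $m$ correct checks shrinks by a factor exceeding $2^m$.
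- **Polynomial Margin:** On words of length at most $N$, where $N\ge2$, take $\beta=1/N$. By Eq. 3, a mismatch contributes at least $\frac1N(1-\frac1N)^{N-1}\ge\frac1{eN}$ to some output. By Eq. 5 below, unequal counts give an output of magnitude at least $3/4$. Every rejected word therefore has $\|\mathbf o_T\|_\infty\ge 1/(eN)$.

The theorem does not prescribe the number of heads, and our proof uses $d$ of them. The original construction uses one head, a constant unit key and a guard. That configuration also has a short proof.

**Proposition 4.3.** *Let $k,D\ge1$ and $d\ge2$, and suppose the stack has room for $D$ brackets and a guard, that is, $S\ge D+1$. There is a single-layer, single-head DeltaStack with a constant unit key whose final readout on $\mathrm{BOS}\,w\,\mathrm{EOS}$ vanishes exactly when $w\in\mathrm{Dyck}_{k,D}$.*

The extra column is not a loss relative to the original construction, which needs it too.

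**Proposition 4.4.** *Let $k\ge2$ and $S=D$. Consider a single head with integer pointer in which opening brackets push with $\beta_t=0$ and closing brackets pop. Its final readout on $w\,\mathrm{EOS}$, with or without an initial BOS, does not determine whether $w\in\mathrm{Dyck}_{k,D}$.*

Appendices A.2 and A.3 prove these propositions. Theorem 4.1 depends on neither.

## 5. Discussion and Limitations

**Saturated vs. Finite Gates.** Exact recognition at all lengths is proved for saturated gates, here as in the original. For a fixed $N$, the outputs on the finitely many words of length at most $N$ converge to their saturated values as the gates and pointer sharpen. By Remark 4.2, finite parameters and the threshold $1/(2eN)$ then suffice on those words. We make no claim about finite gates at unbounded length. Kaszás et al. (2026) prove an obstruction to exact retrieval in that regime for a different differentiable stack.

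**Key Normalization.** Our counting head has keys $\pm2$. The definition of DeltaStack allows this, as does the DeltaNet model analyzed by Merrill et al. (2026). Implementations that normalize keys are covered by Proposition 4.3.

## 6. Conclusion

The cancellation problem in the DeltaStack theorem comes from the choice of a constant key. With each code bit as its own key, the delta rule accumulates nonnegative penalties, and recognition reduces to matching and counting.

# A. Proofs

## A.1. Constructive Proof of Theorem 4.1

**Representation.** Choose distinct codes $\mathbf u_1,\dots,\mathbf u_k\in\{-1,1\}^{d-1}$. Embed $(_i$ as $(\mathbf u_i,2)$ and $)_i$ as $(\mathbf u_i,-2)$.

**Projections and Logic.** Use $d$ scalar heads with $\mathbf W_K=\mathbf W_V=\mathbf I$, query $1$ and $p_0=S-D-1$. Set the gates as follows.

| Head | Opening bracket | Closing bracket |
|---|---|---|
| $1,\dots,d-1$ (matching) | PUSH, $\beta=0$ | POP, $\beta=1/2$ |
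| $d$ (counting) | NO-OP, $\beta=3/4$ | NO-OP, $\beta=3/8$ |

Each gate depends only on whether the last coordinate is $2$ or $-2$, so logits affine in that coordinate realize it. An EOS token, if present, is embedded as $\mathbf 0$. Its keys vanish, so it leaves the output unchanged.

**Dynamics.** Say that a closing bracket $)_i$ *passes* if the matching heads together read $\mathbf u_i$.

A matching head keeps $h_t$ fixed at opening brackets. At a closing bracket, Eq. 3 gives

$$h_t=\tfrac12h_{t-1}+\tfrac12(1-x_tr_t).\tag{4}$$

Since $x_t=\pm1$ and $r_t\in\{-1,0,1\}$, the term $1-x_tr_t$ is nonnegative, and it is zero exactly when $r_t=x_t$. Hence the matching heads all end at zero if and only if every closing bracket passes.

The counting head always reads $0$, so Eq. 3 gives $1-h_t=(1-4\beta_t)(1-h_{t-1})$. The factor is $-2$ at opening brackets and $-1/2$ at closing brackets. Hence

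$$h_T=1-(-2)^{n_T}.\tag{5}$$

Altogether, $\mathbf o_T=\mathbf 0$ if and only if $n_T=0$ and every closing bracket passes.

**Correctness.** Acceptance and membership both require $n_T=0$, so assume it. The matching heads all have pointer $S-D-1+n_t$, and we view their stacks as one stack of codes. Heights $1,\dots,D$ address the last $D$ columns in order. Greater heights address the last column.

Until the height first leaves $[0,D]$, the columns for heights $1,\dots,n_t$ hold the codes of the unclosed opening brackets in order, and all other columns are zero. This is true initially, and each push appends one code while each pop erases the last. There are three cases.

- **The height stays in $[0,D]$.** Each closing bracket reads the code of the most recent unclosed opening bracket. So all of them pass exactly when $w\in\mathrm{Dyck}_{k,D}$.
- **The first exit is to $-1$.** The closing bracket responsible reads from an all-zero stack and fails.
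- **The first exit is to $D+1$.** Since $n_T=0$, the height later reaches $D-1$. It first does so through consecutive pops $D+1\to D\to D-1$, which both address the last column. The first erases that column, so the second reads $\mathbf 0$ and fails.

In the last two cases $w\notin\mathrm{Dyck}_{k,D}$ and $\mathbf o_T\ne\mathbf 0$, as required. $\qquad\square$

## A.2. Proof of Proposition 4.3

This construction keeps the constant key and guard of Nguyen et al. (2026), but replaces their binary codes by single digits.

**Representation.** Let $B=k+2$. Give brackets of type $i$ the digit $a=i$, and give BOS and EOS the digit $a=k+1$. Embed a token as $(a,y,0,\dots,0)$, where $y=1$ for BOS and opening brackets, and $y=-1$ otherwise.

**Projections and Logic.** Set $\mathbf k_t=\mathbf q_t=\mathbf e_1$, $\mathbf v_t=a\,\mathbf e_1$ and $p_0=S-D-2$. Tokens with $y=1$ push with step size $0$. Tokens with $y=-1$, called *checks*, pop with step size $\beta=1-1/B$.

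**Dynamics.** Suppose the checks have digits $a_1,\dots,a_m$ and read the digits $r_1,\dots,r_m$. All of these lie in $\{0,\dots,B-1\}$. By Eq. 2 the memory has the form $h\,\mathbf e_1\mathbf e_1^\top$, and check $j$ replaces $h$ by $h/B+\beta(a_j-r_j)$. The final readout is therefore

$$\beta B^{1-m}\Big(\sum_{j=1}^m a_jB^{j-1}-\sum_{j=1}^m r_jB^{j-1}\Big)\mathbf e_1 .$$

By uniqueness of base-$B$ expansions, it vanishes exactly when every check reads its own digit.

**Correctness.** BOS writes $k+1$ to column $S-D-1$, which is the column for height $0$. After that, the pointer and the invariant are those of Appendix A.1, with this guard beneath the brackets.

If the height stays in $[0,D]$, all checks succeed exactly when the types match and the final height is $0$. If the first exit is to $-1$, a closing bracket reads $k+1$ and fails. Suppose the first exit is to $D+1$. If the height later falls below $D$, a closing bracket reads $0$ as in Appendix A.1. Otherwise EOS reads the last column, which never contains $k+1$. $\qquad\square$

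## A.3. Proof of Proposition 4.4

The addressed column is a nondecreasing function of the height.

Suppose first that heights $j$ and $j+1$ share a column for some $1\le j<D$. Take the valid word consisting of $D$ copies of $(_1$ followed by $D$ copies of $)_1$, and change its $j$-th letter to $(_2$. The changed value is read only at the next step, which has step size zero and overwrites it. The readout is unchanged, but the word is now invalid.

Otherwise heights $1,\dots,D$ occupy all $D$ columns. Then heights $0$ and $1$ share a column, as do heights $D$ and $D+1$. Compare the valid word $(_1\,)_1$ with the invalid word consisting of $D+1$ copies of $(_1$ followed by one $)_1$. In both, the closing bracket reads the value of $(_1$, and EOS reads the column just erased. Opening brackets do not change the memory, so the two readouts coincide. $\qquad\square$
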